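# What Powerful Graph Networks Can Distinguish but Cannot Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressive power of a graph network is usually measured by the Weisfeiler-Lehman (WL) test that it matches. For message passing, this measure is also computational: every polynomial-time property invariant under 1-WL has a network of polynomial cost. We show that, under standard hardness assumptions, this fails as soon as triangles can be counted. The failure extends to *adaptive* networks, which may lift, pool and rewire their input any number of times. These include equivariant networks of every order, as well as Choiceless Polynomial Time with counting (CPT). We present two results.

First, with no assumptions, we encode any NP witness in a graph. Color refinement with triangle counts verifies the encoding, and an ordinary polynomial-time algorithm recovers the witness. Yet the output of any adaptive network, up to an exponential bound on its cost, can be computed with polynomial overhead *without the witness*.

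Second, adaptive networks, and likewise CPT, efficiently decide all polynomial-time 3-WL-invariant properties if and only if every disjoint NP pair is separable in polynomial time. Given a subexponentially secure one-way permutation, one such property requires cost $2^{n^{\Omega(1)}}$, even to predict noticeably better than chance.

## 1 Introduction

Maron et al. (2019) showed that interleaving multilayer perceptrons (MLPs) with matrix multiplication gives a network with the distinguishing power of 3-WL. Their first illustration of its advantage over message passing is that it counts triangles. Their goal was a model that is both expressive and scalable.

Distinguishing power tells us which functions a model represents when its MLPs may be arbitrarily large. Scalability raises a further question:

> If a graph property is easy to compute, and is determined by the 3-WL colors, does a small equivariant network compute it?

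For 1-WL the answer is yes (Otto, 1997a; Rosenbluth and Grohe, 2025). For 3-WL, the usual lower-bound method is unavailable. There are no indistinguishable positive and negative instances, since the network already distinguishes all of them. One could also hope to escape a lower bound by raising the tensor order, or by letting the network build and coarsen auxiliary graphs.

We settle the question for all these models together. Our main result, Theorem 3, says that the answer is yes exactly when all disjoint NP pairs are separable in polynomial time. In particular, it is no unless factoring is easy. The equivalence also shows that an assumption is needed, since an unconditional no would imply P ≠ NP.

The hard property uses very little of 3-WL. Three rounds of color refinement determine it, starting from the number of triangles at each vertex. The lower bound, in contrast, covers all of CPT, which is not bounded by any level of the WL hierarchy.

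The proof replaces indistinguishability by *simulation*. We construct graphs that prove a statement true (Theorem 1) but give a network no help in finding the witness (Theorem 2). The main difficulty is to maintain the simulation while the network creates new nodes.

## 2 Previous work

**Expressiveness of graph networks.** Morris et al. (2019) and Xu et al. (2019) related message passing to 1-WL. Chen et al. (2019) and Azizian and Lelarge (2021) turned distinguishing power into approximation theorems, without polynomial size bounds. Rosenbluth and Grohe (2025) obtained polynomial overhead for recurrent message passing. Stronger architectures use substructure counts (Bouritsas et al., 2023), subgraphs (Bevilacqua et al., 2022) or cell complexes (Bodnar et al., 2021).

**Logics for polynomial time.** Otto (1997b) studied whether fixed-point logic with counting defines every polynomial-time property that is invariant under some level of WL. He settled the two-variable case by efficiently reconstructing a structure from its invariant (Otto, 1997a). Grohe (1998) proved hardness of the related canonization problem for logics without counting.

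CPT (Blass et al., 1999) is strictly stronger than fixed-point logic with counting. It can solve the problem of Cai, Fürer and Immerman (1992) on ordered base graphs (Dawar et al., 2008). OpenAI (2026) recently proved that CPT does not capture polynomial time. That theorem leaves open whether CPT captures the WL-invariant part of polynomial time.

**Ideas used here.** Hiding a bit as a movable parity defect is due to Cai, Fürer and Immerman. Bounding the supports of objects with small orbits goes back to Blass et al. and Dawar et al. The use of three-dimensional grids with Heisenberg symmetries against CPT is due to OpenAI (2026), as described in arXiv:2612.21673. Our bilinear verification of hidden bits is modeled on the zero-knowledge proofs of Groth et al. (2006). Everything we need from these ideas is proved below.

## 3 Preliminaries

We write $[L]=\{1,\dots,L\}$ and $\mathbb F=\mathbb F_2$, and denote multisets by $\{\!\{\cdot\}\!\}$. Logarithms are to base 2. Input graphs are simple and uncolored.

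### 3.1 Adaptive networks

A state consists of a node set $V$, a binary string $X_{uv}$ for each $(u,v)\in V^2$, and a global register $\rho$. Initially $V$ is the vertex set, $X_{uv}$ records equality and adjacency, and $\rho$ is empty. A pair is *flagged* if its feature begins with 1.

An *adaptive network* is given by two algorithms $\phi,\psi$. It alternates the readout $\rho\leftarrow\psi(\rho,\{\!\{X_{uv}\}\!\})$ with a layer selected by $\rho$, until $\rho$ announces the output. There are four layers.

- **Update.** For all pairs, $X_{uv}\leftarrow\phi\big(\rho,X_{uv},X_{vu},\{\!\{(X_{uz},X_{zv})\mid z\in V\}\!\}\big)$.
- **Lift.** Add a node $p$ for each flagged pair $(u,v)$. The entries $X_{pu},X_{pv}$ mark its first and second components.
- **Pool.** Add a node $p$ for each connected component of the undirected graph of flagged pairs. The entries $X_{pu}$ mark its members.
- **Drop.** Delete each node $u$ for which $(u,u)$ is flagged.

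New diagonal entries receive a mark, and all other new entries are blank. The *cost* of a run is the total size of its states plus the total running time of all calls to $\phi,\psi$. A *non-uniform* network also receives a string of weights depending on the number of vertices. Its length counts toward the cost.

Updates implement the blocks of Maron et al. in finite precision, with sums evaluated exactly before rounding. After $k-1$ lifts there is a node for each $k$-tuple. Hence $k$-order networks and generalized matrix multiplication are covered with polynomial overhead in their own cost.

We use one external theorem, only for the statements about CPT. **A graph property is definable in CPT if and only if a polynomial-time DeepWL algorithm decides it** (Grohe, Schweitzer and Wiebking, 2021).

A DeepWL algorithm sees only the *sketch* of its current binary structure: the canonically numbered stable 2-FWL colors, the relations containing them, and their intersection numbers. It may add nodes for the pairs of a relation, contract strongly connected components, form unions of colors, and forget relations. An adaptive network imitates this with polynomial overhead. Updates and readouts compute the sketch and the relation "same strong component", and the other layers change the node set.

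### 3.2 WL tests and triangle counts

We follow the indexing of Maron et al., so 3-WL is equivalent to the folklore test 2-FWL. The latter is the update layer with an injective $\phi$.

Two graphs are *Δ-equivalent* if color refinement does not distinguish them when each vertex starts with its number of triangles as its color. A property is *Δ-invariant* if it is constant on Δ-equivalence classes. Since 2-FWL computes these counts and subsumes color refinement, every Δ-invariant property is 3-WL-invariant.

### 3.3 Disjoint NP pairs

A *disjoint NP pair* consists of disjoint languages $Y_0,Y_1\in\mathrm{NP}$ (Grollmann and Selman, 1988). A *separator* outputs $\epsilon$ on every input in $Y_\epsilon$. The pair is *P-separable* if it has a polynomial-time separator. Inseparable pairs exist if P ≠ NP ∩ coNP, and hence if factoring is not in polynomial time.

## 4 Witnesses and symmetries in graphs

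We address three tasks: hiding a witness in a locally checkable configuration, adding symmetries that constrain every node a network can create, and encoding the result as a graph.

**Systems.** A *system* $(\beta,y)$ consists of a bilinear map $\beta:\mathbb F^N\times\mathbb F^N\to\mathbb F^R$ and a vector $y\in\mathbb F^R$. We require that $\beta(\mathbf e_i,\mathbf e_i)=0$ for all unit vectors, that each component $\beta_r$ involves a set $\mathrm{var}(r)$ of at most four variables, and that every variable occurs. A *solution* is a vector $w$ with $\beta(w,w)=y$.

**Grids.** Fix $L\ge13$. Let $K$ be the cubical grid on $\{0,\dots,L\}^3$, whose cells are products of points and unit intervals. Put $K^2=K\times K$, $o=(0,0,0)$ and $\bar t=(t,t,t)$. Write $C_d$ for $d$-dimensional chains over $\mathbb F$, and $\partial$ for the boundary map. Then
$$\partial(\sigma\times\sigma')=\partial\sigma\times\sigma'+\sigma\times\partial\sigma'.$$
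In both grids, every cycle of positive dimension is a boundary.

A cell of either grid *lies in wall* $t\in[L]$ if one of its coordinates is constantly $t$. We extend $\beta$ to chains by
$$\beta(w\otimes\sigma,\;w'\otimes\sigma')=\beta(w,w')\otimes(\sigma\times\sigma').$$

**Configurations.** A *configuration* is a pair $D=(x,c)$ with $x\in\mathbb F^N\otimes C_0(K)$ and $c\in\mathbb F^R\otimes C_1(K^2)$. It is *$y$-valid* if
$$\beta(x,x)+\partial c=y\otimes(o\times o).\tag{1}$$
A solution $w$ gives the $y$-valid configuration $D_w=(w\otimes o,0)$.

Let $H$ be the group of pairs $(\alpha,\mu)$ with $\alpha\in\mathbb F^N\otimes C_1(K)$ and $\mu\in\mathbb F^R\otimes C_2(K^2)$, under
$$(\alpha,\mu)(\alpha',\mu')=(\alpha+\alpha',\;\mu+\mu'+\beta(\alpha,\alpha')).$$
The elements $(0,\mu)$ are central, and $(\alpha,\mu)^{-1}=(\alpha,\mu+\beta(\alpha,\alpha))$. Define
$$(\alpha,\mu)\cdot(x,c)=\big(x+\partial\alpha,\;\;c+\partial\mu+\beta(\alpha,x)+\beta(x+\partial\alpha,\alpha)\big).\tag{2}$$

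**Lemma 1.** *Equation (2) defines a group action that preserves $y$-validity. If $(x,c)$ is $y$-valid, then $\sum_vx_v$ is a solution.*

*Proof.* Compare applying $(\alpha',\mu')$ and then $(\alpha,\mu)$ with applying $(\alpha+\alpha',\mu+\mu')$. The results differ only in $c$, by $\beta(\partial\alpha,\alpha')+\beta(\alpha,\partial\alpha')=\partial\beta(\alpha,\alpha')$. This is the correction supplied by the group law.

Under (2), both $\beta(x,x)$ and $\partial c$ change by $\beta(\partial\alpha,x)+\beta(x+\partial\alpha,\partial\alpha)$. Finally, summing (1) over all vertices of $K^2$ eliminates $\partial c$ and gives the last claim. ∎

**Controlled symmetries.** For each variable $i$ and square $f$ of $K$, and for each $r\in[R]$ and 3-cell $\kappa$ of $K^2$, put
$$z_{(i,f)}=(\mathbf e_i\otimes\partial f,\,0),\qquad z_{(r,\kappa)}=(0,\,\mathbf e_r\otimes\partial\kappa).$$
These are involutions. Let $J$ be their index set. The *cell of* $j\in J$ is $f$ or $\kappa$, respectively.

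Give each $j$ a control bit, and set $\Omega=\mathbb F^J\times H$. The group $H$ acts on $\Omega$ by left multiplication on the second factor. Let $\Gamma$ be the group generated by the permutations
$$A_j(a,h)=(a+\mathbf e_j,\,h),\qquad B_j(a,h)=(a,\,z_j^{a_j}h).$$
It contains $z_j=A_jB_jA_jB_j$ and commutes with every element $(0,\mu)$.

The *support* $S(O)$ of a $\Gamma$-set $O$ is the set of $t\in[L]$ such that some $z_j$ with cell in wall $t$ acts nontrivially on $O$. The control bits ensure that small orbits have small supports.

**Proposition 1.** *Every transitive $\Gamma$-set $O$ satisfies $|S(O)|\le18\log|O|$.*

The proof is in Appendix A.

**Locality.** The set $\Omega$ has binary *coordinates* $a_j$, $\alpha_{i,e}$ and $\mu_{r,\sigma}$. Fix a linear order in which these three kinds appear in this order. Each coordinate $\ell$ has a set $\mathrm{dep}(\ell)$ of earlier coordinates:

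- $\mathrm{dep}(a_j)$ is empty.
- $\mathrm{dep}(\alpha_{i,e})$ consists of the $a_{(i,f)}$ with $f\supset e$.
- $\mathrm{dep}(\mu_{r,\sigma})$ consists of the $a_{(r,\kappa)}$ with $\kappa\supset\sigma$. If $\sigma=e\times e'$ is a product of two edges, it also includes $\alpha_{i,e},\alpha_{i,e'}$ for $i\in\mathrm{var}(r)$, and their dependencies.

A set $I$ of coordinates is *closed* if it contains the dependencies of its members.

A *bit* $d$ is a position $x_{i,v}$ or $c_{r,\eta}$ in a configuration. Let $I(d)$ be the closure of $\{\alpha_{i,e}\mid e\ni v\}$ or of $\{\mu_{r,\sigma}\mid\sigma\supset\eta\}$, respectively.

A *check* $s=(r,v\times v')$ is one scalar equation of (1). Its bits are $x_{i,v},x_{i,v'}$ for $i\in\mathrm{var}(r)$, and $c_{r,\eta}$ for $\eta\ni v\times v'$. Let $I(s)$ be the union of their sets $I(d)$. Every coordinate belongs to some $I(s)$.

The group law and (2) give the following facts.

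- **(L1)** Each $A_j$, $B_j$ and $h\in H$ adds to coordinate $\ell$ a function of $\mathrm{dep}(\ell)$. It therefore acts on $\mathbb F^I$ for every closed $I$. The action of $h$ depends only on its coordinates in $I$.
- **(L2)** The bit $(h^{-1}D)_d$ depends on $h$ only through $I(d)$. It depends on $D$ only through $D_d$ and, when $d=c_{r,\eta}$, the value of $x$ at the vertex factor of $\eta$.
- **(L3)** Let $s=(r,v\times v')$. Every cell indexing a coordinate of $I(s)$, or an entry of $D$ used in (L2) for a bit of $s$, contains $v$, $v'$ or $v\times v'$. Thus $|I(s)|=O(1)$. Such a cell lies in wall $t$ only if $t$ is one of the six coordinates of $v\times v'$.

**The graph.** The *skeleton* has the following disjoint vertex classes, with arrows between classes.

| Class | Vertices | Arrows to |
|---|---|---|
| $V_\ell$, for each coordinate | $\mathbb F^{\mathrm{dep}(\ell)\cup\{\ell\}}$ | $V_k$ for $k\in\mathrm{dep}(\ell)$ |
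| $E_d$, for each bit | $\mathbb F^{I(d)}$ | $V_k$ for $k\in I(d)$ |
| $U_{s,\ell}$, for each check $s$ and $\ell\in I(s)$ | $\mathbb F^{\{k\in I(s)\,:\,k\le\ell\}}$ | $V_k$ for $k\in I(s)$, $k\le\ell$ |
| $W_s$, for each check | $\mathbb F^{I(s)}$ | $V_\ell,U_{s,\ell}$ for $\ell\in I(s)$, and $E_d$ for the bits of $s$ |

Along each arrow, join every vertex to its restriction by an undirected edge. Inside $U_{s,\ell}$, join *siblings*, that is, vertices differing only in coordinate $\ell$. By (L1), both $H$ and $\Gamma$ act on the skeleton by automorphisms.

Given a solution $w$, label the vertex of $E_d$ that restricts $(a,h)$ by $(h^{-1}D_w)_d$. This is well defined by (L2). All other vertices get label 0.

Finally, fix an efficiently invertible encoding of triples ($L$, class number, label) by polynomially bounded integers that are at least 2. Attach to every vertex a number of leaves equal to its code. The resulting graph $G_w$ is constructible in time polynomial in $N,R,L$.

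## 5 Triangle counts certify a witness

The *core* of a graph consists of its vertices of degree at least two. The *code* of a core vertex is its number of neighbors of degree one. Call a graph a *certificate for* $(\beta,y,L)$ if:

- **(C1)** The codes partition the core into the classes of the skeleton, with the correct sizes.
- **(C2)** For every arrow $P\to P'$, the edges between these classes form a surjective map from $P$ to $P'$. Each $U_{s,\ell}$ induces a perfect matching. The core has no other edges.
- **(C3)** In every class, the vertices' triangle counts have the same sum as in the skeleton.
- **(C4)** For each vertex of $W_s$, the labels of its neighbors in the classes $E_d$ satisfy check $s$.

Three rounds of refinement reveal degrees, codes and neighbors' codes. Being a certificate is therefore Δ-invariant. Each $G_w$ is a certificate by Lemma 1.

**Theorem 1.** *Given $\beta$, $L$ and a graph $G$, there is at most one $y$ for which $G$ is a certificate for $(\beta,y,L)$. A polynomial-time algorithm decides whether such a $y$ exists and, if so, finds $y$ and a solution of $(\beta,y)$.*

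The full proof is in Appendix B. The triangle counts force the maps along arrows to commute, and force siblings to differ in exactly the intended coordinate. We can then choose consistent vertices in all the classes $V_\ell$ without backtracking. Their choice determines a label for every bit, and these labels form a valid configuration. This algorithm makes many arbitrary choices, which an equivariant network cannot make.

## 6 Adaptive networks learn nothing about the witness

**Theorem 2.** *There is a simulator that receives a solvable system $(\beta,y)$, an integer $L\ge13$ and an adaptive network $\mathcal N$, but no solution, and has the following guarantee. For every solution $w$, if $\mathcal N$ has cost $T$ on $G_w$, the simulator runs in time polynomial in $T,N,R,L$ and either outputs $\mathcal N(G_w)$ or aborts. It does not abort if $T<2^{L/54}$.*

The full proof is in Appendix C, and we give the idea here. Using (2), the witness can be moved from $o$ to any point $\bar t$. Away from wall $t$, the graph then depends only on $y$. This gives $L$ partial descriptions of $G_w$, which we call *charts*.

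The simulator represents all nodes, including newly created ones, by $\Gamma$-orbits. A layer can be evaluated by considering at most three orbits at a time. Proposition 1 supplies a chart that avoids their supports. It remains to pass between charts without knowing $w$, which the next lemma makes possible.

**Lemma 2.** *There are central elements $\omega_{t_1t_2t_3}\in\Gamma$, computable from $(\beta,y,L)$ in polynomial time as products of the $z_j$, with the following property. Every solution determines elements $g_{tt'}\in\Gamma$, with $g_{tt}=1$, such that*
$$g_{t_1t_2}\,g_{t_2t_3}=\omega_{t_1t_2t_3}\,g_{t_1t_3}\tag{3}$$
*on every $\Gamma$-set whose support avoids $t_1,t_2,t_3$.*

The elements $g_{tt'}$ depend on the witness, but they cancel in every invariant table. Only the known elements $\omega$ remain.

## 7 An easy property with exponential network cost

For a network, let $T(n)$ be its maximum cost on graphs with at most $n$ vertices.

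**Theorem 3.** *For every disjoint NP pair there are a polynomial-time Δ-invariant graph property $Q$ and a constant $c$ such that any adaptive network deciding $Q$ yields a separator running in time $T(m^c)^{O(1)}$ on length-$m$ members of the pair. A non-uniform network yields circuits of that size.*

*Moreover, the following statements are equivalent, where networks are uniform.*

1. *Every disjoint NP pair is P-separable.*
2. *Every polynomial-time 3-WL-invariant property has a polynomial-cost network using only updates and readouts.*
3. *Every polynomial-time Δ-invariant property has a polynomial-cost adaptive network.*
4. *Every polynomial-time 3-WL-invariant property is definable in CPT.*
5. *Every polynomial-time Δ-invariant property is definable in CPT.*

The proof is in Appendix D. A certificate proves that a visible string belongs to $Y_0\cup Y_1$, and $Q$ asks whether it belongs to $Y_1$. The string determines the answer, and the hidden witness makes the answer easy to find.

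Since the simulation is exact, it also transfers average-case hardness.

**Corollary 1.** *Let $f$ be a length-preserving polynomial-time permutation and $\chi$ a polynomial-time predicate. Suppose that, for some $\delta\in(0,1)$ and all large $m$, no circuit of size $2^{m^\delta}$ predicts $\chi(\sigma)$ from $f(\sigma)$ with probability above $\frac12+2^{-m^\delta}$, for uniform $\sigma\in\{0,1\}^m$.*

*Then there are a polynomial-time Δ-invariant property $Q$, a constant $\varepsilon>0$, and efficiently samplable distributions on graphs with at most $n=m^c$ vertices, with the following property. For large $m$, every non-uniform adaptive network with $T(n)\le2^{n^\varepsilon}$ predicts $Q$ with accuracy at most $\frac12+2^{-m^\delta}$.*

## 8 Conclusions

At the level of message passing, distinguishing power determines which easy properties have efficient networks. If an inseparable NP pair exists, this correspondence ends at triangle counts. Higher tensor order, lifting and pooling do not restore it.

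Unique node identifiers do restore it, since a readout can then collect the adjacency matrix. Breaking symmetry can therefore save exponential cost even on a task for which no additional distinguishing power is needed.

Our graphs are artificial and the constants are large, so the result concerns general guarantees and makes no prediction about benchmarks. Our model also excludes layers that solve linear systems over $\mathbb F_2$. We leave open whether a similar simulation exists for networks with such layers.

## A Proof of Proposition 1

Call $j$ *active* if $z_j$ acts nontrivially on $O$. The cell of $j$ lies in at most three walls. It thus suffices to show that there are at most $6\log|O|$ active indices.

The commutator $m_{jk}=[z_j,z_k]$ has the form $(0,\mu)$, so it is central and squares to 1. For a Boolean function $q$, write $m_{jk}^{q(a)}$ for the permutation $(a,h)\mapsto(a,m_{jk}^{q(a)}h)$. The group $\Gamma$ contains
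$$[B_j,z_k]=m_{jk}^{a_j},\qquad[z_j,B_k]=m_{jk}^{a_k},\qquad[B_j,B_k]=m_{jk}^{a_ja_k}.$$

For each active $j$, define $\zeta_j,\tau_j\in\Gamma$ by the first applicable case.

1. If some $m_{jk}$ acts nontrivially on $O$, put $\zeta_j=m_{jk}$ and $\tau_j=m_{jk}^{a_j}$.
2. If some $m_{jk}^{a_k}$ acts nontrivially, put $\zeta_j=m_{jk}^{a_k}$ and $\tau_j=m_{jk}^{a_ja_k}$. Write $k(j)=k$. We have $k(j)\ne j$ because $m_{jj}=1$.
3. Otherwise, put $\zeta_j=z_j$ and $\tau_j=B_j$.

In each case $\zeta_j$ acts on $O$ as a nontrivial involution commuting with $\Gamma$. This is immediate in case 1. In case 2, its only possibly nontrivial commutator with a generator is $[A_k,\zeta_j]=m_{jk}$, which acts trivially. In case 3, the only possibilities are the $m_{jk}^{a_k}$, which also act trivially. Since $O$ is transitive, $\zeta_j$ has no fixed point.

We also have $A_j\tau_jA_j=\zeta_j\tau_j$. Every $A_l$ with $l\notin\{j,k(j)\}$ commutes with $\tau_j$.

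The graph on active indices with edges $\{j,k(j)\}$ has an orientation with out-degrees at most one, so it is 3-colorable. Choose an independent set $J'$ containing at least a third of the active indices.

On $\mathbb R^O$, the commuting involutions $\zeta_j$, $j\in J'$, all have trace zero. Hence on some nonzero joint eigenspace $\mathcal E$, at least half of them equal $-1$. Let $J''$ index these. The space $\mathcal E$ is $\Gamma$-invariant.

Choose a joint eigenvector in $\mathcal E$ of the commuting involutions $A_j$, $j\in J''$. For $j\in J''$, applying $\tau_j$ reverses the eigenvalue of $A_j$ and preserves the others. All $2^{|J''|}$ sign patterns therefore occur, and $|O|\ge2^{|J''|}$. Since $J''$ contains at least a sixth of the active indices, the bound follows. ∎

## B Proof of Theorem 1

The value $y_r$ is determined by any vertex of $W_{(r,o\times o)}$, and (C1)–(C4) can be checked in polynomial time. Suppose they hold.

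**The maps commute.** The arrow relation is acyclic and transitive. For three classes $P\to P'\to P''$, the number of triangles with one vertex in each is at most $|P|$. Equality holds exactly when the three maps commute, as they do in the skeleton.

Every triangle meeting $W_s$ is of this kind, with $P=W_s$. By (C3), all such triples commute. Every other class $P$ is the surjective image of some $W_s$, so the triples starting at $P$ commute as well. In particular, each triple of distinct classes carries the same number of triangles as in the skeleton.

**Siblings differ in one coordinate.** Call the matched pairs of $U_{s,\ell}$ siblings. Each remaining triangle consists of two siblings with a common image in some $V_k$, where $k\in I(s)$ and $k\le\ell$. Let $n(s,\ell,k)$ count these triangles. In the skeleton, it is zero for $k=\ell$ and has its maximum value $|U_{s,\ell}|/2$ for $k<\ell$.

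By (C3), the sums $\sum_k n(s,\ell,k)$ and $\sum_{s,\ell}n(s,\ell,k)$ agree with the skeleton. We show by downward induction on $\ell$ that every term agrees. Once this is known for all $\ell'>\ell$, the sum at $V_\ell$ gives $n(s,\ell,\ell)=0$ for all $s$. The sum at $U_{s,\ell}$ then forces its other terms to be maximal.

Thus siblings in $U_{s,\ell}$ have different images in $V_\ell$, and equal images in $V_k$ for all $k\in I(s)$ with $k<\ell$.

**Consistent choices extend.** A *section* over a closed set $I$ is a choice of one vertex in each $V_k$, $k\in I$, consistent with the arrows. By commutativity, the images of a vertex form a section, and we say that the vertex *realizes* it and its restrictions. We prove two statements by induction on $\ell$.

- (a) Every section over $\mathrm{dep}(\ell)$ is realized by exactly two vertices of $V_\ell$.
- (b) If $\ell\in I(s)$, every section over $\{k\in I(s):k\le\ell\}$ is realized in $W_s$.

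Assume both for earlier coordinates. By choosing vertices in increasing order, we see that a closed set $I$ of earlier coordinates has $2^{|I|}$ sections. Each of them extends to any larger such set.

Take $s$ with $\ell\in I(s)$, and a section over $\{k\in I(s):k<\ell\}$. It is realized in $W_s$, by induction or because it is empty. Take the image in $U_{s,\ell}$ of a realizing vertex, together with its sibling. Both have preimages in $W_s$. These realize two different extensions of the section to $\ell$.

Consequently, each of the $2^{|\mathrm{dep}(\ell)|}$ sections over $\mathrm{dep}(\ell)$ is realized at least twice in $V_\ell$. Since $|V_\ell|=2^{|\mathrm{dep}(\ell)|+1}$, this gives (a). The two extensions just found are then the only ones, which gives (b).

**Extraction.** Let $d$ be a bit of a check $s$. Every section over $I(d)$ extends to $I(s)$. It is therefore realized in $W_s$, and hence in $E_d$. As $|E_d|=2^{|I(d)|}$, it is realized in $E_d$ exactly once.

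Using (a), greedily choose a section over all coordinates. Let $D_d$ be the label of the vertex of $E_d$ realizing its restriction. For each check $s$, some vertex of $W_s$ realizes the restriction to $I(s)$. Its neighbors in the classes $E_d$ are exactly the vertices whose labels we read. By (C4), $D$ satisfies $s$. So $D$ is $y$-valid, and Lemma 1 gives a solution. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 2

Fix paths $\gamma_t$ from $o$ to $\bar t$. Let $\pi_{tt'}$ be a path from $\bar t$ to $\bar{t'}$ that changes the three coordinates one after another. It lies in the union of walls $t$ and $t'$. Choose 2-chains $F_{tt'}$ with
$$\partial F_{tt'}=\gamma_t+\gamma_{t'}+\pi_{tt'},$$
taking $\pi_{tt}=0$ and $F_{tt}=0$.

Fix $t_1,t_2,t_3$, abbreviated to $1,2,3$ in subscripts. Let $\mathcal W\subset K$ be the union of their walls. We claim that $H_1(\mathcal W)=0$. The relative chain complex of $(K,\mathcal W)$ is the third tensor power of that of $([0,L],\{t_1,t_2,t_3\})$. The latter has homology only in degree one. The Künneth formula gives $H_2(K,\mathcal W)=0$, and the claim follows from the exact sequence $H_2(K,\mathcal W)\to H_1(\mathcal W)\to H_1(K)=0$.

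We can therefore choose a 2-chain $\Psi$ in $\mathcal W$, and then a 3-chain $\Lambda$ in $K$, such that
$$\partial\Psi=\pi_{12}+\pi_{23}+\pi_{13},\qquad\partial\Lambda=F_{12}+F_{23}+F_{13}+\Psi.$$
All these chains can be found by Gaussian elimination, independently of $w$. Define
$$g_{tt'}=\big(w\otimes\partial F_{tt'},\;y\otimes\partial(F_{tt'}\times\gamma_{t'})\big),\qquad\omega_{123}=\big(0,\;y\otimes\partial(\Lambda\times o)\big).$$

Every element $(\partial\varphi,\partial\theta)\in H$ is a product of the $z_j$. Indeed, multiplying the generators indexed by $\varphi$ gives the correct first component. The second component of that product is a combination of terms $\partial f\times\partial f'=\partial(f\times\partial f')$, with $f,f'$ occurring in $\varphi$. The central generators then correct it to $\partial\theta$. If $\varphi$ and $\theta$ lie in a union of walls, only generators with cells in those walls are used. In particular, $g_{tt'}$ and $\omega_{123}$ belong to $\Gamma$.

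We have $\beta(w,w)=y$ and
$$\partial F_{12}\times\partial F_{23}=\partial\big(F_{12}\times(\gamma_2+\gamma_3+\pi_{23})\big).$$
It follows that
$$g_{12}g_{23}=\Big(w\otimes\partial(F_{12}+F_{23}),\;\;y\otimes\partial\big((F_{12}+F_{23})\times\gamma_3+F_{12}\times\pi_{23}\big)\Big).$$
Substitute $F_{12}+F_{23}=F_{13}+\Psi+\partial\Lambda$, and use $\partial(\partial\Lambda\times\gamma_3)=\partial\Lambda\times(o+\bar t_3)$. This gives
$$g_{12}g_{23}=\omega_{123}\cdot(w\otimes\partial\Psi,\;y\otimes\partial\Theta)\cdot g_{13},$$
where
$$\Theta=\Psi\times\gamma_3+F_{12}\times\pi_{23}+\Lambda\times\bar t_3+\Psi\times\partial F_{13}.$$
Every cell of $\Psi$ and $\Theta$ lies in one of the three walls. The middle factor therefore acts trivially on any $\Gamma$-set whose support avoids them. This proves (3). ∎

### C.2 Charts

Fix a solution $w$ for the analysis. We will identify the network's current node set with a disjoint union of transitive $\Gamma$-sets, called *blocks*. Each block $O$ has a *base* $b(O)\in[L]\setminus S(O)$. An index $t$ is *safe* for $O$ if $t\notin S(O)$.

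Let $f$ be a function on $O\times O'$, where the bases are $b,b'$. If $t$ is safe for both blocks, define the *table of $f$ in chart $t$* by
$$f^t(g_{tb}u,\;g_{tb'}v)=f(u,v).$$
A table is *invariant* if the diagonal action of $\Gamma$ preserves it.

**Change of chart.** If $t,t'$ are safe for both blocks and $f^{t'}$ is invariant, then
$$f^t(p,q)=f^{t'}(\omega_{tt'b}\,p,\;\omega_{tt'b'}\,q).\tag{4}$$
To see this, write $p=g_{tb}u$ and $q=g_{tb'}v$. By (3), the right side equals $f^{t'}(g_{tt'}g_{t'b}u,\;g_{tt'}g_{t'b'}v)$. Invariance removes $g_{tt'}$ and leaves $f(u,v)$. Since the elements $\omega$ are central, $f^t$ is invariant too.

The simulator stores:

- each block, its base, and the permutations induced on it by all $A_j,B_j$;
- for each ordered pair of blocks, a safe index and an invariant table;
- the register.

We maintain the assertion that the register is correct and that, under some identification of nodes with block elements, the stored tables are the tables of $X$. The identification may depend on $w$, but the stored data do not.

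From the stored permutations, the simulator can compute supports, orbits and the actions of the elements $\omega$. It can therefore apply (4). It aborts if it needs a common safe index for at most three blocks and none exists.

### C.3 Input and initialization

Each class $P$ is some $W_s$ or a target of one. Fix such a check $s=(r,v\times v')$, and let $Z(P)$ be the set of coordinates of $v\times v'$. Then $|Z(P)|\le6$. By (L1) and (L3), $S(P)\subseteq Z(P)$.

Choose $b\in[L]\setminus Z(P)$. Split $P$ into $\Gamma$-orbits, all with base $b$. Put $h_t=(w\otimes\gamma_t,0)$, and identify the actual vertex $u_0\in P$ with the block element $u=h_bu_0$.

**Labels.** By (2),
$$h_bD_w=\big(w\otimes\bar b,\;y\otimes(\gamma_b\times o+\bar b\times\gamma_b)\big).$$
Outside wall $b$, this agrees with $D^b=(0,\;y\otimes(\gamma_b\times o))$. Suppose $P=E_d$ and $u$ restricts $(a,h)$. Then $u_0$ restricts $(a,h_b^{-1}h)$. By (L2) and (L3), its label is
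$$(h^{-1}h_bD_w)_d=(h^{-1}D^b)_d,$$
which the simulator can compute. Every $z_j$ fixes $D^b$, so every $A_j$ and $B_j$ preserves these labels. Labels are thus constant on blocks.

**Edges.** Let $t\notin Z(P)$, and put $\nu_{tb}=(0,\;y\otimes(F_{tb}\times o))$. Direct multiplication gives
$$\nu_{tb}\,g_{tb}\,h_b=\big(w\otimes(\gamma_t+\pi_{tb}),\;y\otimes(F_{tb}\times\bar b)\big).$$
This differs from $h_t$ only in walls $t$ and $b$. By (L1) and (L3), $\nu_{tb}g_{tb}u=h_tu_0$.

For two classes $P,P'$ with bases $b,b'$, choose $t\notin Z(P)\cup Z(P')$. This is possible since $L\ge13$. As $h_t$ is an automorphism of the skeleton, the entry of the initial table at $(p,q)$ is the equality and adjacency type of
$$(\nu_{tb}\,p,\;\nu_{tb'}\,q)$$
in the skeleton. This table is computable without $w$. It is invariant because the elements $\nu$ commute with $\Gamma$.

**Leaves.** For a block with code $k$, add $k$ copies of it with the same base. In the base chart, adjacency between the block and each copy is the identity matching. The copies have no other edges. This completes the initial state.

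### C.4 Layers

**Readout.** A chart is a bijection on each $O\times O'$. The stored tables therefore have the same multiset of entries as $X$, and the simulator can call $\psi$.

**Update.** Fix blocks $O,O'$ and a common safe index $t$. For each block $O''$, choose $t'$ safe for all three, and move the relevant tables to chart $t'$ by (4). The function
$$(u,v)\mapsto\{\!\{(X_{uz},X_{zv})\mid z\in O''\}\!\}$$
has, in that chart, the invariant table
$$(p,q)\mapsto\{\!\{(X^{t'}(p,r),\,X^{t'}(r,q))\mid r\in O''\}\!\}.$$
Move this table to chart $t$ by (4), and merge the multisets over all $O''$. The tables of $X_{uv}$ and $X_{vu}$ are also available in chart $t$. Applying $\phi$ entrywise gives the new invariant table.

**Lift.** For each $O,O'$, take a common safe index $t$. Identify the new node for a flagged pair $(u,v)$ with $(g_{tb}u,g_{tb'}v)$. These pairs are exactly the flagged entries of $X^t$, a known invariant subset of $O\times O'$.

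Split that subset into orbits, and give each the base $t$. This index is safe, because an element acting trivially on $O$ and $O'$ acts trivially on their product.

Since $g_{tt}=1$, the component marks in chart $t$ are given by the two coordinate projections. The diagonal mark is given by equality, and all other new tables are constant. All of these are invariant. The simulator recomputes the support of each new block from its permutations.

**Pool.** First compute auxiliary tables of the relation $\sim$, meaning "same connected component". To do so, add the diagonal to the flagged relation, symmetrize, and square repeatedly, using the update procedure.

Call two blocks linked if some of their nodes are related by $\sim$. By invariance of the table and transitivity of the blocks, every node of either block is then related to a node of the other. Linking is therefore an equivalence relation on blocks. Choose one block $O$ from each of its classes. The connected components correspond bijectively to the elements of the quotients $O/{\sim}$.

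In chart $b(O)$, the table on $O\times O$ is the relation itself. Hence $\sim$ is $\Gamma$-invariant on $O$, and $O/{\sim}$ is a transitive $\Gamma$-set with support contained in $S(O)$. Give it the base $b(O)$.

For any old block $O'$, take $t$ safe for $O$ and $O'$. In this chart, the membership table at $([p],q)$ is the table of $\sim$ at $(p,q)$. It is known and invariant. The other new tables are equality or constant.

**Drop.** The table on $O\times O$ in chart $b(O)$ shows that $X_{uu}$ is constant on $O$. This layer therefore deletes whole blocks, and the simulator knows which.

### C.5 Cost

By induction, the simulator reproduces every register value unless it aborts. Its calls to $\phi$ and $\psi$ have the same arguments as those in the actual run. All other work is polynomial in $T,N,R,L$.

Every block has at most $T$ elements. By Proposition 1, any three supports together contain at most $54\log T$ indices. If $T<2^{L/54}$, a common safe index always exists. ∎

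## D Proofs of Theorem 3 and Corollary 1

**The system.** Fix a disjoint NP pair. For each $m\ge2$, construct in polynomial time a NAND circuit with inputs $\xi\in\{0,1\}^m$, a bit $\epsilon$ and a witness. It accepts exactly when the witness proves $\xi\in Y_\epsilon$.

Introduce a variable for every wire, and two further variables $u,u'$. Impose the equations

- $uu'=1$;
- $ab+cu=1$ for each gate $c=\mathrm{NAND}(a,b)$, with $au$ replacing $ab$ if the two inputs are the same wire;
- $(\text{output wire})\cdot u=1$;
- $(i\text{th wire of }\xi)\cdot u=\xi_i$ for $i\in[m]$.

Every monomial is a product of distinct variables. Replacing each monomial $w_aw_b$ by $w_aw'_b$ thus gives a system $(\beta_m,y(\xi))$, where $y$ is injective. By adding unused gates, we may assume that every variable occurs and that the number $N_m\ge m$ of variables is strictly increasing.

The system is solvable exactly when $\xi\in Y_0\cup Y_1$. In every solution, the wire $\epsilon$ names the language containing $\xi$. Put $L_m=54N_m$.

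**The property.** Let $Q$ consist of all certificates for $(\beta_m,y(\xi),L_m)$ with $\xi\in Y_1\cap\{0,1\}^m$, over all $m$. As a union of Δ-invariant properties, it is Δ-invariant.

The codes of a certificate determine $L_m$, and hence $m$, which is at most its number of vertices. Theorem 1 then recognizes the certificate and finds $\xi$ and a solution. The wire $\epsilon$ of this solution decides $Q$. So $Q$ is decidable in polynomial time.

**The separator.** Choose $c$ so that $N_m$, $R$, $L_m$ and the orders of all the graphs $G_w$ for length $m$ are at most $m^c$. Suppose a network decides $Q$. Given $\xi\in Y_0\cup Y_1$, run two procedures in parallel: the simulator of Theorem 2, and exhaustive search for a solution. Any answer obtained is correct.

If $T(m^c)<2^{N_m}$, the simulator does not abort. Otherwise, exhaustive search takes time polynomial in $T(m^c)$. In both cases the time is $T(m^c)^{O(1)}$. For a non-uniform network, hard-wire its weights for all orders up to $m^c$. This proves the first assertion of Theorem 3.

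**The equivalences.** The first assertion gives (3) ⇒ (1), after imposing a polynomial time limit on the separator. The implications (2) ⇒ (3) and (4) ⇒ (5) follow from Section 3.2. The implication (5) ⇒ (3) follows from Section 3.1.

Assume (1), and let $Q'$ be a polynomial-time 3-WL-invariant property. Run $n^2$ rounds of 2-FWL. In each round, a readout appends to the register the sorted list of color signatures with their multiplicities. A further update replaces each signature by its rank in that list.

The transcript $\mathrm{Tr}(G)$ has length between $n$ and a polynomial in $n$. Equal transcripts imply 3-WL equivalence. Consequently,
$$\{\mathrm{Tr}(G)\mid G\notin Q'\},\qquad\{\mathrm{Tr}(G)\mid G\in Q'\}$$
is a disjoint NP pair. Applying its polynomial-time separator in the last readout proves (2).

The same argument applies to the sketch of $G$, padded to length at least $n$. It gives a polynomial-time DeepWL algorithm for $Q'$, which proves (4). ∎

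**Proof of Corollary 1.** Apply the construction to $Y_\epsilon=\{f(\sigma)\mid\chi(\sigma)=\epsilon\}$. Sample $\sigma$, compute the corresponding solution $w$, and output $G_w$. Its label under $Q$ is $\chi(\sigma)$.

Take $\varepsilon<\delta/c$. For large $m$, a network with $T(n)\le2^{n^\varepsilon}$ has cost below $2^{N_m}$. Theorem 2 then gives a circuit of size $2^{O(n^\varepsilon)}\le2^{m^\delta}$ that computes the network's output on $G_w$ from $f(\sigma)$. This circuit has the same accuracy as the network, so the hypothesis gives the bound. ∎
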